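# Phase retrieval from one mask under unknown noise: a reduction to denoising and a sharp minimax constant for bounded images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of an $n$-pixel complex image from a single diffraction pattern coded by random signs. The detector pixels are corrupted independently according to a fixed but unknown law, which depends smoothly and nondegenerately on the intensity. We give a non-iterative algorithm that learns its fidelity term from the pattern and uses $n^{1+o(1)}$ operations. For every bounded image with a non-negligible coarse part, it returns a multiple of the image plus subgaussian noise and a small remainder. If the image also has some positive smoothness (edges are allowed), the detail coefficients of this noise are asymptotically white and Gaussian. Their variance is at most $1/\mathcal J+o(1)$, where $\mathcal J$ is a Fisher information of the unknown law. If such an image has $s$ nonzero Haar coefficients, with $n^\gamma\le s\le n^{1-\gamma}$ for a fixed $\gamma>0$, one thresholding step recovers it with relative squared error at most $(1/\mathcal J+o(1))\,s\log(n/s)/n$. For regular laws, including Poisson, Gaussian and Poisson–Gaussian noise, no estimator has a smaller constant on this class, even if it knows the law and $s$.

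*Keywords:* phase retrieval, single mask, unknown noise, wavelet frame, Fisher information, minimax constant.

## 1. Introduction

Let $x$ be a complex image on $G=\mathbb Z_N^d$, where $N$ is a power of two, and let $n=N^d$. A *bipolar mask* is a vector $\varepsilon$ of independent uniform signs. With $F$ the unitary discrete Fourier transform, we observe $\varepsilon$ and

$$y_k\sim Q_{|(Ax)_k|^2}\quad(k\in G),\qquad Ax=F(\varepsilon\circ x),\tag{1}$$

where the $y_k$ are independent given $\varepsilon$. The Markov kernel $Q=(Q_t)_{t\ge0}$ gives the law of the real-valued detector reading at intensity $t$. It is unknown, and it may combine shot noise, read-out noise, impulses, saturation and quantization. Since $Q$ absorbs the gain, we normalize $\|x\|^2=n$ and use the error

$$\operatorname{err}(\hat x,x)=n^{-1/2}\min_\theta\|x-e^{\mathrm i\theta}\hat x\|.$$

Oversampling is not required. It corresponds to the special case of a zero-padded $x$.

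Pang, Li, Wen and Shen [1] found numerically that a wavelet frame prior allows recovery from one bipolar mask, even under mixed noise. They used a fixed $\ell_1$–$\ell_2$ fidelity term, and their theorem concerns convergence of the iterates rather than the distance to $x$. Their experiments raise two questions. What is the smallest error that one pattern permits? Can it be reached efficiently without knowing the noise?

### 1.1. Existing Results for Phase Retrieval

*Several masks.* The guarantees of Candès, Li and Soltanolkotabi [2] use a polylogarithmic number of masks. Huang and Li [3] reduced this to $O(\log n)$ and left guarantees under Poisson noise open. With the same number of masks, Cai, Jin, Wu and Xia [4] proved stability under additive errors up to logarithmic factors.

*One mask.* Fannjiang [5] proved uniqueness under oversampling and constraints on the object, and Chen and Fannjiang [6] proved local convergence of the Douglas–Rachford algorithm. Hu et al. [7] showed experimentally that one pattern and a denoiser suffice. They attribute this to the noise-like appearance of the artifacts.

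*Independent measurements.* For Gaussian or subgaussian sampling vectors, optimal rates are known for sparse signals [8] and for Poisson and heavy-tailed noise [9]. Unknown links are treated in [10]. These results leave the constant in the error undetermined. In fixed dimension, [11] gives the limit law of the least absolute deviation estimator, which is efficient for Laplace noise.

We know of no earlier sharp minimax constant for model (1), even for a known noise law.

### 1.2. Wavelet Based Approaches

Denoising is understood much more precisely. Suppose an $s$-sparse vector is observed in complex white noise of variance $\sigma^2$, with $s/n\to0$. The minimax squared error is then $(1+o(1))\sigma^2s\log(n/s)$; see [12] for the real case. A sorted $\ell_1$ penalty attains this value without knowledge of $s$ [13]. We aim to bring phase retrieval within reach of this theory.

### 1.3. Our Approach

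We first estimate a very coarse version of the image and use its diffracted field as a reference wave. We then learn the score of the detector by comparing the reference intensities with the data. A single back-projection of that score produces a noisy image. There are three results.

1. For bounded images with a non-negligible coarse part and smooth nondegenerate noise laws, the resulting noise is subgaussian. If the coarse part carries nearly all the energy, the noise has nearly the moment generating function of white Gaussian noise on a logarithmic range (Theorem 1).
2. For bounded images of positive smoothness, the balanced wavelet frame model then satisfies an error bound with the explicit constant $1/\mathcal J$ (Theorem 2).
3. For regular noise laws and Haar-sparse images in this class, that constant is optimal (Theorem 3).

For example, under pure photon noise and for $n^\gamma\le s\le n^{1-\gamma}$, the minimax squared error on that class is

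$$(1+o(1))\,\frac{s\log(n/s)}{\text{expected number of photons}}.$$

Several ingredients are borrowed: spectral initialization with transformed data [14], the view of nonlinear observations as noisy linear ones [15], one-step adaptive estimation [16], and score matching [17, 18]. Coarse-to-fine initialization is used in [19]. Reduction to Gaussian denoising is also the principle behind approximate message passing [20].

The difficulty specific to (1) is that all $n$ measurements are built from the same $n$ signs. We address it by proving that nonlinear functions of the diffracted field back-project to subgaussian vectors, and by bounding the total bias of the back-projection by a constant.

### 1.4. Organization

Section 2 collects preliminaries. Section 3 presents the noise model, the algorithm and the theorems. Section 4 concludes, and Section 5 contains the proofs.

### 1.5. Notations

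We write $\langle u,v\rangle=\sum_j\bar u_jv_j$, and $\|\cdot\|$ is the Euclidean norm. The entrywise product is $\circ$, and $|u|_{(i)}$ is the $i$-th largest modulus of an entry of $u$. With $\chi_k(j)=e^{-2\pi\mathrm ik\cdot j/N}$, we have $(Fu)_k=n^{-1/2}\sum_j\chi_k(j)u_j$, so $A$ is unitary. Wirtinger derivatives are denoted by $\partial$ and $\bar\partial$. Complex Gaussian variables are centered and circular, and "standard" means $\mathbb E|Z|^2=1$. The dimension $d$ is fixed, and the constant $C$ may change from line to line.

## 2. Preliminaries

### 2.1. Wavelet tight frames

A tight frame is a matrix $W\in\mathbb C^{L\times n}$ with $W^*W=I$. Its rows have norm at most one. The relative error of the best $s$-term approximation of the coefficients of $x$ is

$$e_s(x)=n^{-1/2}\min_{|S|=s}\|(Wx)_{S^c}\|.$$

For $K$ a power of $2^d$, split $G$ into $K$ congruent dyadic cubes. Let $P$ be the orthogonal projection that averages over each cube, and put

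$$\rho=\|Px\|/\sqrt n,\qquad\tau=\|x-Px\|/\sqrt n.$$

### 2.2. Functions of random signs

For a function $f$ on $\{\pm1\}^G$, let $D_jf=\frac12(f|_{\varepsilon_j=1}-f|_{\varepsilon_j=-1})$ and $|\nabla f|^2=\sum_j|D_jf|^2$. Then $\mathbb E\,\varepsilon_jf=\mathbb ED_jf$. If $f$ extends smoothly to $[-1,1]^G$ and $\partial_j=\partial/\partial\varepsilon_j$, then

$$|D_jf-\partial_jf|\le\sup_{\varepsilon_j\in[-1,1]}|\partial_j^2f|.\tag{2}$$

**Lemma 1** ([21], [22]). *For real $f$ and $p\ge2$,*

$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{|\nabla f|^2},\qquad\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\||\nabla f|\big\|_{L^p}.$$

The first inequality is the Bobkov–Götze consequence of the logarithmic Sobolev inequality $\operatorname{Ent}(e^f)\le\frac12\mathbb E|\nabla f|^2e^f$.

We write $X\prec\delta$ if $\|X\|_{L^p}\le Cp^C\delta$ for all $p\ge2$. In that case $|X|\le\delta\log^Cn$ outside an event of probability $e^{-\log^3n}$. By Hölder's and Minkowski's inequalities, uniform bounds of this kind pass to products, sums and Euclidean norms. Khintchine's inequality gives $(Au)_k\prec\|u\|/\sqrt n$ for deterministic $u$.

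## 3. Noise model, recovery algorithm and main results

### 3.1. Noise model

For real $T\in C_c^\infty(\mathbb R)$, put $q_T(z)=\int T\,dQ_{|z|^2}$. Let $Z$ be standard complex Gaussian, and let $Y\sim Q_{|Z|^2}$.

**Assumption 1.** *(i) There is $\Lambda_Q$ such that, for every $T$,*

$$\|q_T\|_{C^6(\mathbb C)}\le\Lambda_Q\max_{r\le6}\sup_y(1+|y|)^6|T^{(r)}(y)|.$$

*(ii) For some $T$, $\kappa(T):=\mathbb E[(|Z|^2-1)T(Y)]\ne0$.*

Let $\mathcal D$ be the real span of the functions $T(y)g(t)$ with $T\in C_c^\infty(\mathbb R)$ and $g\in C_c^\infty(0,\infty)$. Put $\mathcal Lf=(t-1)f-t\,\partial_tf$. The *information* of the detector is

$$\mathcal J=\sup_{f\in\mathcal D}\mathbb E\big[(2\mathcal Lf-tf^2)(Y,|Z|^2)\big].\tag{3}$$

Under Assumption 1, $\mathcal J\in(0,\infty]$; see Section 5.3. The next assumption is used only for the lower bound and for formula (4). Here $R_p(\mu\|\nu)=\frac1{p-1}\log\int(d\mu/d\nu)^p\,d\nu$ is the Rényi divergence.

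**Assumption 2** (regularity). *For $t>0$ there are jointly measurable scores $\dot\ell_t\in L^2(Q_t)$ with $\frac d{dt}\int T\,dQ_t=\int T\dot\ell_t\,dQ_t$ for every $T$. The function $I(t)=\int\dot\ell_t^2\,dQ_t$ is continuous. For each $p\in(1,2]$, locally uniformly in $t>0$,*

$$R_p(Q_{t'}\|Q_t)=\big(\tfrac p2I(t)+o(1)\big)(t'-t)^2\qquad(t'\to t).$$

*Finally, $R_2(Q_{t'}\|Q_t)\le C(1+1/t)(t'-t)^2$ for all $t>0$ and $t'\ge0$.*

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\mathcal J=\int_0^\infty tI(t)e^{-t}\,dt<\infty.\tag{4}$$

*Assumptions 1(i) and 2 hold in the following cases.*

*(a) The reading is a $\mathrm{Poisson}(\Phi t)$ count passed through an arbitrary Markov kernel.*

*(b) The reading is $\mathcal N(t,\varsigma^2)$ with $\varsigma>0$, or the square root of the positive part of such a variable.*

*In these cases Assumption 1(ii) holds whenever $Q_t$ is stochastically increasing and not constant.*

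For pure photon noise, $I(t)=\Phi/t$ and $\mathcal J=\Phi$. The expected total count is then $n\mathcal J$.

### 3.2. Algorithm based on a learned fidelity term

Fix a sequence $(T_i)$ that is dense in $C_c^\infty(\mathbb R)$ for the uniform norm, and a sequence $(g_l)$ that is dense in $C_c^\infty(0,\infty)$ for the $C^1$ norm. For $c\in\mathbb R^{M\times M}$, put $f_c(y,t)=\sum_{i,l\le M}c_{il}T_i(y)g_l(t)$. For each $M$, fix $\Gamma>0$ and a cutoff $\vartheta\in C_c^\infty(0,\Gamma)$ that equals one on the supports of $g_1,\dots,g_M$.

**Algorithm 1** (parameters $K$ and $M$).

1. *Reference wave.* For $i\le M$, let $\bar T_i=\frac1n\sum_kT_i(y_k)$ and
$$H_i=PA^*\operatorname{diag}\big(T_i(y_k)-\bar T_i\big)AP.$$
Let $\hat v\in\operatorname{ran}P$ be a leading eigenvector of $\sum_iH_i^2$, with $\|\hat v\|^2=n$. Put $\hat w=A\hat v$ and $t_k=|\hat w_k|^2$.

2. *Score.* Let $\hat c$ be the maximizer, and $\hat J$ the maximum, of the quadratic function
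$$\frac1n\sum_k(2\mathcal Lf_c-tf_c^2)(y_k,t_k)-\frac{\|c\|^2}M.\tag{5}$$
Put $\hat f=f_{\hat c}/\hat J$.

3. *Centering.* Put $\hat\nu(t)=\vartheta(t)\sum_{|l|\le K}\hat\nu_le^{2\pi\mathrm ilt/\Gamma}$, where
$$\hat\nu_l=\frac1{n\Gamma}\sum_k\hat f(y_k,t_k)\,e^{t_k}e^{-2\pi\mathrm ilt_k/\Gamma}.$$

4. *Back-projection.* Put
$$\tilde x=\hat v+(I-P)A^*\Big(\hat w_k\big[\hat f(y_k,t_k)-\hat\nu(t_k)\big]\Big)_{k\in G}.$$

5. *Denoising.* Put $\hat\sigma^2=1/\hat J+1/M$ and $\lambda_i=\hat\sigma\sqrt{\log(L\log n/i)}$. Solve the balanced model
$$\hat\alpha=\arg\min_\alpha\ \tfrac12\|W^*\alpha-\tilde x\|^2+\tfrac12\|(I-WW^*)\alpha\|^2+\sum_i\lambda_i|\alpha|_{(i)}.\tag{6}$$
Return $\hat x=\sqrt n\,W^*\hat\alpha/\|W^*\hat\alpha\|$.

If a denominator vanishes, the outputs are chosen arbitrarily with norm $\sqrt n$.

The function $\hat f$ plays the role of the derivative of a log-likelihood with respect to the intensity, and Step 4 is one gradient step for this learned fidelity. For fixed $M$, Steps 1–4 cost $O(nK^2+Kn\log n)$ operations. The two quadratic terms in (6) add up to $\frac12\|\alpha-W\tilde x\|^2$. Step 5 therefore needs two frame transforms and one sorted $\ell_1$ proximal map, which costs $O(L\log L)$.

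### 3.3. Recovery results

Let $\mathcal J_M$ be the maximum of (5) when the average is replaced by the expectation over $(Y,|Z|^2)$. By density, $\mathcal J_M\uparrow\mathcal J$.

**Theorem 1** (reduction to denoising). *Let $Q$ satisfy Assumption 1 and let $B\ge1$. There is $M_0(Q,B)$ such that the following holds for $M\ge M_0$, with a constant $C=C(M,d)$. Suppose that $n\ge C$, $K\le n^{1/C}$, and*

$$\|x\|^2=n,\qquad\|x\|_\infty\le B,\qquad\rho\ge1/B.$$

*Put $\delta=\tau+1/K$. Then*

$$\tilde x=e^{\mathrm i\theta}\big(x/\rho+\xi+r\big),\qquad P\xi=0,$$

*for a random phase $\theta$ and random vectors $\xi,r$ with the following properties.*

*(i) With probability at least $1-n^{-10}$, $\|r\|\le(K\log n)^C$ and $|\hat J-\mathcal J_M|\le C\delta$.*

*(ii) For every $u\in\mathbb C^G$, $\mathbb E\exp\operatorname{Re}\langle u,\xi\rangle\le\exp(C\|u\|^2)$.*

*(iii) There is a deterministic $\sigma^2\le1/\mathcal J_M+C\delta$ such that, if $\delta\log^Cn\le1$, then*

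$$\Big|\mathbb E\exp\Big(\operatorname{Re}\langle u,\xi\rangle-\tfrac14\sigma^2\|u\|^2\Big)-1\Big|\le\delta\log^Cn$$

*for all $u$ with $Pu=0$ and $\|u\|\le\log n$.*

Complex white noise of variance $\sigma^2$ has moment generating function $\exp(\sigma^2\|u\|^2/4)$. So when $\delta\log^Cn\to0$, any fixed number of orthonormal detail coefficients of $\xi$ are asymptotically independent and Gaussian. This holds at every scale, down to single pixels.

**Remark.** Parts (i) and (ii) require no smoothness of the image. For instance, every nonnegative $x$ with $\|x\|_\infty\le B$ has $\rho\ge1/B$ already for $K=1$.

We now fix parameters that do not depend on $Q$, $B$ or $s$. Let $K_n$ be the smallest power of $2^d$ above $e^{\sqrt{\log n}}$. Enlarge $C(M,d)$ so that it is at least $M$ and covers the constants of Section 5.4, which also depend only on $M$ and $d$. Let $M_n\to\infty$ so slowly that $C(M_n,d)\le\log\log n$ for large $n$. For $B>1$ and $0<\gamma<1/2$, define

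$$\mathcal X_n=\big\{x:\ \|x\|^2=n,\ \ \|x\|_\infty\le B,\ \ \tau\le K_n^{-\gamma}\big\}.$$

The last condition is a weak smoothness requirement. By the Poincaré inequality, the normalized pixel averages of any fixed nonzero bounded function of bounded variation satisfy it for large $n$, provided $\gamma<1/(2d)$.

**Theorem 2** (upper bound). *Let $Q$ satisfy Assumption 1 and let $0<J<\mathcal J$. With probability tending to one, Algorithm 1 with parameters $K_n,M_n$ satisfies*

$$\operatorname{err}(\hat x,x)\le\sqrt{\frac{s\log(L/s)}{nJ}}+7e_s(x).$$

*The convergence is uniform over $x\in\mathcal X_n$, tight frames with $L\le n^2$, and $n^\gamma\le s\le n^{1-\gamma}$.*

Let $\mathcal X_{n,s}$ consist of the images in $\mathcal X_n$ with at most $s$ nonzero Haar coefficients.

**Theorem 3** (lower bound). *Let $Q$ satisfy Assumptions 1 and 2, let $J>\mathcal J$, and let $n^\gamma\le s\le n^{1-\gamma}$. Then*

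$$\inf_{\hat x}\sup_{x\in\mathcal X_{n,s}}\mathbb P\Big(\operatorname{err}(\hat x,x)^2\ge\frac{s\log(n/s)}{nJ}\Big)\longrightarrow1,$$

*where the infimum is over all estimators, including those that use $Q$ and $s$.*

Take $W$ to be the Haar basis in Theorem 2. Under Assumptions 1 and 2, the two theorems show that the minimax squared error on $\mathcal X_{n,s}$ is, in probability,

$$(1+o(1))\,\frac{s\log(n/s)}{n\mathcal J},$$

and that Algorithm 1 attains it in $n^{1+o(1)}$ operations.

## 4. Conclusions

For bounded images of positive smoothness and noise satisfying Assumption 1, one bipolar diffraction pattern can be converted into a noisy image. For regular noise and Haar-sparse images in the stated range, the conversion loses nothing to first order, and ignorance of the noise law costs nothing either.

The results have limits. They concern an image chosen independently of the mask and a fixed law $Q$, so they do not cover a vanishing dose per pixel. They are asymptotic, and $M_n$ grows very slowly. They do not give exact recovery from noiseless data, and they do not analyze the iteration of [1].

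## 5. Proofs

### 5.1. Proof of Proposition 1

We have $e^{-t}\mathcal Lf=-\partial_t(te^{-t}f)$. Integration by parts turns the objective in (3) into $\mathbb E[t(2f\dot\ell_t-f^2)]$, with $t=|Z|^2$. Assumption 2 gives $I(t)\le C(1+1/t)$, so $\dot\ell$ is square integrable for the finite measure $te^{-t}Q_t(dy)\,dt$. Since $\mathcal D$ is dense in this $L^2$ space, (4) follows.

Put $q(t)=\int T\,dQ_t$. In case (a), differentiating the Poisson weights gives

$$|q^{(r)}(t)|\le\Phi^r\min\{2^r,\sqrt{r!}\,(\Phi t)^{-r/2}\}\|T\|_\infty.$$

The second bound uses Cauchy–Schwarz and the norms of the Charlier polynomials. In case (b), Hermite polynomials give $|q^{(r)}(t)|\le C(\int T^2dQ_t)^{1/2}$. This is at most $C(1+t)^{-3}\sup_y(1+|y|)^6|T(y)|$. In both cases the chain rule yields Assumption 1(i).

For the Poisson and Gaussian families themselves, the likelihood ratio of $t'$ to $t$ is $1+(t'-t)\dot\ell_t+O((t'-t)^2)$ in $L^3$, locally uniformly. A Markov kernel replaces the ratio and the score by conditional expectations, so it preserves this expansion. Taylor expansion of the $p$-th power gives the formula for $R_p$. The power $1/2$ exhibits $I$ as a locally uniform limit of continuous Hellinger quotients, so $I$ is continuous. Before the kernel, $R_2$ equals $\Phi(t'-t)^2/t$ or $(t'-t)^2/\varsigma^2$, and the kernel cannot increase it.

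Finally, suppose $Q_t$ is stochastically increasing and not constant. Then some bounded increasing function of $Y$ has positive covariance with $|Z|^2$. So $\kappa$ is a nonzero signed measure, which gives Assumption 1(ii). ∎

### 5.2. Three lemmas on the mask

Call $b:\{\pm1\}^G\to\mathbb C^G$ *$\Lambda$-regular* if $\|\mathbb Eb\|\le\Lambda$ and $|\nabla\operatorname{Re}\langle u,b\rangle|\le\Lambda\|u\|$ everywhere, for every fixed $u$. Deterministic unitary maps preserve this property.

Let $\varepsilon^j$ denote $\varepsilon$ with its $j$-th sign flipped. For $S=\operatorname{Re}\langle u,\varepsilon\circ b\rangle$, the product rule gives

$$|\nabla S|\le\big|\nabla\operatorname{Re}\langle u',b\rangle\big|_{u'=\varepsilon\circ u}+\Big(\sum_j|u_j|^2|b_j(\varepsilon^j)|^2\Big)^{1/2}.\tag{7}$$

In the first term, $u'$ is held fixed while the differences are taken.

**Lemma 2.** *If $b$ is $\Lambda$-regular, then for every $u$,*

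$$\mathbb Ee^{\operatorname{Re}\langle u,b-\mathbb Eb\rangle}\le e^{\Lambda^2\|u\|^2},\qquad\mathbb Ee^{\operatorname{Re}\langle u,\varepsilon\circ b-\mathbb E(\varepsilon\circ b)\rangle}\le e^{C\Lambda^2\|u\|^2}.$$

*Proof.* The first bound is Lemma 1. For the second, scale to $\Lambda=1$ and put $b^\circ=b-\mathbb Eb$. By Cauchy–Schwarz, we may treat the small and the large entries of $u$ separately.

Suppose $\|u\|_\infty\le1/4$. Since $|b_j(\varepsilon^j)|\le|b_j^\circ|+3$, inequality (7) gives $|\nabla S|^2\le32\|u\|^2+2\|u\circ b^\circ\|^2$. Let $g$ be an independent vector whose entries have independent $\mathcal N(0,1)$ real and imaginary parts. By the first bound,

$$\mathbb Ee^{2\|u\circ b^\circ\|^2}=\mathbb Ee^{2\operatorname{Re}\langle g\circ|u|,b^\circ\rangle}\le\mathbb Ee^{4\|g\circ u\|^2}=\prod_j(1-8|u_j|^2)^{-1}\le e^{16\|u\|^2}.$$

Lemma 1 finishes this case.

Suppose instead that all nonzero entries exceed $1/4$ in modulus. Then $|\operatorname{supp}u|\le16\|u\|^2$ and $\|u\|_1\le4\|u\|^2$, and also $|\mathbb ES|\le C\|u\|_1$. Summing the first bound over all sign patterns on the support gives

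$$\mathbb Ee^S\le2^{|\operatorname{supp}u|}e^{\|u\|_1+\|u\|^2}\le e^{C\|u\|^2}.\qquad∎$$

For the next two lemmas, let $X^1,\dots,X^q$, with $q\le3$, be deterministic vectors whose entries are bounded by $B_1\ge1$. Put

$$X_j=(X_j^1,\dots,X_j^q),\qquad\mathbf Z_k=n^{-1/2}\sum_j\varepsilon_j\chi_k(j)X_j.$$

The covariance $\mathbb E\mathbf Z_k\mathbf Z_k^*$ does not depend on $k$. Let $\mathbf Z$ be complex Gaussian with this covariance.

**Lemma 3.** *If the derivatives of $h:\mathbb C^q\to\mathbb C$ of orders $1,2,3$ are bounded by $\Lambda$, then $(h(\mathbf Z_k)-\mathbb Eh(\mathbf Z))_k$ is $CB_1^3\Lambda$-regular.*

*Proof.* Replace the signs by real Gaussians one at a time. By Taylor's formula, this changes $\mathbb Eh(\mathbf Z_k)$ by at most $CB_1^3\Lambda n^{-1/2}$. The resulting Gaussian vector differs in law from $\mathbf Z$ only through its pseudo-covariance

$$\Pi_k=\frac1n\sum_j\chi_{2k}(j)X_jX_j^T.$$

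Gaussian interpolation bounds the remaining difference by $C\Lambda\|\Pi_k\|$. The map $k\mapsto2k$ is at most $2^d$-to-one, so Parseval's identity gives $\sum_k\|\Pi_k\|^2\le CB_1^4$. This bounds the mean.

The function $f=\operatorname{Re}\sum_k\bar u_kh(\mathbf Z_k)$ is $CB_1\Lambda\|u\|$-Lipschitz on $\mathbb R^G$, because $F$ is unitary. Moreover, $|\partial_j^2f|\le CB_1^2\Lambda\|u\|n^{-1/2}$. Now apply (2). ∎

We will use the following consequence. Let $X^1=x$, and let $H(y,\mathbf z)$ be bounded by $\Lambda$. Suppose that $h(\mathbf z)=\int H(y,\mathbf z)\,Q_{|z^1|^2}(dy)$ satisfies the hypothesis of Lemma 3. Apply Hoeffding's inequality given $\varepsilon$, and then Lemmas 2 and 3. Outside an event of probability $Ce^{-\log^2n}$,

$$\Big|\frac1n\sum_kH(y_k,\mathbf Z_k)-\mathbb Eh(\mathbf Z)\Big|\le CB_1^3\Lambda\,\frac{\log n}{\sqrt n}.\tag{8}$$

**Lemma 4.** *Let $h$ be even, with $\|h\|_{C^3}\le\Lambda$ and $\mathbb Eh(\mathbf Z)=0$, and put $\mathbf h=(h(\mathbf Z_k))_k$. Let $u$ be a deterministic unit vector, let $a=Au$, and let $a'\in\{a,\bar a\}$. With constants depending on $B_1$, $\Lambda$ and $d$:*

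*(i) every entry of $F(\mathbf h\circ a')$ is $\prec n^{-1/2}$;*

*(ii) if $u$ is orthogonal to $X^1,\dots,X^q$, then $\sum_kh(\mathbf Z_k)a_ka_k'\prec n^{-1/2}$.*

*Proof.* (i) We have

$$F(\mathbf h\circ a)_i=n^{-1/2}\sum_j\varepsilon_ju_j(F\mathbf h)_{i+j}.$$

This is odd in $\varepsilon$, so it has mean zero. The shifted vector $F\mathbf h$ is regular by Lemma 3, and Lemma 2 applies. For $\bar a$, replace $u_j$ by $\bar u_j$ and $i+j$ by $i-j$.

(ii) Call the sum $V$, and put $b=F(\mathbf h\circ a')$, so that $V=\sum_j\varepsilon_ju_jb_j$. By Lemmas 2 and 3, every entry of $F\mathbf h$ is $\prec1$. Moving one $\varepsilon_j$ within $[-1,1]$ changes such an entry by at most $C$. Also, $\|a\|\le1$ on $[-1,1]^G$.

We first bound the fluctuation of $V$. In $\partial_jV$, the terms where the derivative falls on $a$ or $a'$ are $\prec|u_j|n^{-1/2}$, by (i). The remaining terms form a vector of norm at most $C\|a\circ a'\|\prec n^{-1/2}$, by Parseval's identity. Next,

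$$\sup_{\varepsilon_j}|\partial_j^2V|\prec|u_j|^2n^{-1/2}+|u_j|n^{-1/2}+n^{-1}.$$

The three terms correspond to zero, one and two derivatives falling on $h$, and the first uses the bound on $F\mathbf h$. By (2) and Lemma 1, $V-\mathbb EV\prec n^{-1/2}$.

It remains to bound $\mathbb EV=\sum_ju_j\mathbb ED_jb_j$. Since $|\partial_j^2b_j|\le C(|u_j|n^{-1/2}+n^{-1})$, replacing $D_j$ by $\partial_j$ costs $O(n^{-1/2})$. In $\partial_jb_j$, differentiating $a'$ gives a term $\prec|u_j|n^{-1/2}$, which contributes $O(n^{-1/2})$. Differentiating $h$ gives

$$X_j\cdot\frac1n\sum_k\chi_k(2j)\,a_k'\,\partial h(\mathbf Z_k)+\bar X_j\cdot\frac1n\sum_ka_k'\,\bar\partial h(\mathbf Z_k).$$

As a vector in $j$, the first term has norm $O(n^{-1/2})$, by Parseval's identity. The second contributes nothing, because $\sum_ju_j\bar X_j=0$. ∎

### 5.3. Proof of Theorem 1

Put

$$v=Px/\rho,\qquad x^\perp=x-Px,\qquad w=Av,\qquad\omega=Ax^\perp,\qquad z=Ax=\rho w+\omega.$$

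Then $\|v\|_\infty\le B^2$ and $\|x^\perp\|_\infty\le2B$. The Gaussian counterpart of $(w_k,\omega_k)$ is an independent pair $(U,\Omega)$ with variances $1$ and $\tau^2$. We set $Z=\rho U+\Omega$ and $Y\sim Q_{|Z|^2}$.

**Step 1: population quantities.** For $f\in\mathcal D$, let

$$\mu_f(z,w)=w\int f(y,|w|^2)\,Q_{|z|^2}(dy).$$

Gaussian integration by parts in $U$ gives $\mathbb E\,\bar U\mu_f=\mathbb E(\rho\,\partial_z\mu_f+\partial_w\mu_f)$. Equivalently,

$$\mathbb E\,\mathcal Lf(Y,|U|^2)=\rho\,\mathbb E\,\partial_z\mu_f(Z,U).\tag{9}$$

Take $f=Tg$ and let $g\to1$ boundedly. Uniformly in $\rho$, the right side tends to $\rho^2\mathbb E[Z\,\partial q_T(Z)]=\rho^2\kappa(T)$. By Assumption 1(ii) and density, there is a product $T_ig_l$ for which (9) is bounded away from zero for all $\rho\in[1/B,1]$.

Replace the average in (5) by the expectation over $(Y,|U|^2)$. Let $c_\rho$ and $J_\rho$ be the resulting maximizer and maximum, so that $J_1=\mathcal J_M$. The preceding paragraph bounds $J_\rho$ below by a positive constant for all large $M$. In particular, $\mathcal J>0$. Choose $M_0$ so that, for $M\ge M_0$,

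$$\Lambda_Q\le M,\qquad B\le M,\qquad\sum_{i\le M}\kappa(T_i)^2\ge\frac1M,\qquad\inf_{1/B\le\rho\le1}J_\rho\ge\frac1M.$$

From now on, all constants depend only on $M$ and $d$.

Because of the term $\|c\|^2/M$, the maximizer and the maximum of (5) are Lipschitz functions of its bounded coefficients. Since $\mathbb E|Z-U|\le2\tau$, we get $|J_\rho-\mathcal J_M|\le C\tau$. Put $f=f_{c_\rho}/J_\rho$ and $\mu=\mu_f$. The normal equations give $\mathbb E\mathcal Lf=1$. Together with (9), they yield

$$\mathbb E\,\partial_z\mu(Z,U)=1/\rho,\qquad\mathbb E\,|U|^2f(Y,|U|^2)^2\le1/J_\rho.\tag{10}$$

The function $f_0(t)=\mathbb E[f(Y,t)\mid|U|^2=t]$ has bounded $C^6$ norm and is supported where $\vartheta=1$. Its Fourier coefficients on $[0,\Gamma]$ are the population versions of the $\hat\nu_l$. Let $\nu$ be $\vartheta$ times its partial Fourier sum of order $K$. Then

$$\|\nu-f_0\|_{C^4}\le C/K,\qquad wf_0(|w|^2)=\mathbb E\,\mu(\rho w+\Omega,w).\tag{11}$$

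**Step 2: removing the estimated parameters.** Let $\phi,\phi'$ be indicators of the dyadic cubes, scaled to have norm $\sqrt n$. Their entries are at most $\sqrt K$. Apply (8) to $T_i(y_k)$, and to $T_i(y_k)\overline{(A\phi)_k}(A\phi')_k$ with the last two factors smoothly truncated at modulus $\log^2n$. By Hoeffding's inequality, the truncation is inactive outside an event of superpolynomially small probability. Its effect on the Gaussian expectation is superpolynomially small as well.

Regressing the two Gaussian factors on $Z$, we obtain

$$\frac1n\langle\phi,H_i\phi'\rangle=\kappa(T_i)\frac{\langle\phi,x\rangle\langle x,\phi'\rangle}{n^2}+O\big((K\log n)^Cn^{-1/2}\big).$$

Hence $H_i$ is within $(K\log n)^Cn^{-1/2}$ of $\kappa(T_i)\rho^2vv^*/n$ in operator norm. The Davis–Kahan theorem gives $\|\hat v-e^{\mathrm i\theta}v\|\le(K\log n)^C$ for some $\theta$. Multiplying $\hat v$ by a phase multiplies $\tilde x$ by that phase and leaves $\hat J$ unchanged. We may therefore take $\theta=0$, and then $\|\hat w-w\|\le(K\log n)^C$.

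Steps 2 and 3 of the algorithm are computed from $O(K)$ averages of fixed bounded functions of $(y_k,\hat w_k)$. The derivatives of these functions in $\hat w_k$, up to order three, are at most $CK^3$. Replace $\hat w$ by $w$ using Cauchy–Schwarz, and then apply (8). It follows that $\hat c$, $\hat J$ and all $\hat\nu_l$ are within $(K\log n)^Cn^{-1/2}$ of their population values. This quantity is at most $1/K$ when the constant in $K\le n^{1/C}$ is large enough, which proves the claim about $\hat J$.

Since $A$ is unitary, with probability at least $1-n^{-10}$ we also have $\|\tilde x-\tilde x^0\|\le(K\log n)^C$, where

$$\tilde x^0=v+(I-P)A^*\Big(w_k\big[f(y_k,|w_k|^2)-\nu(|w_k|^2)\big]\Big)_k.$$

**Step 3: decomposition of the noise.** Define

$$\eta_k=w_kf(y_k,|w_k|^2)-\mu(z_k,w_k),$$

$$m(w,\omega)=\mu(\rho w+\omega,w)-w\nu(|w|^2)-\omega/\rho.$$

Put $b=F^*(m(w_k,\omega_k))_k$ and $\zeta=\varepsilon\circ b$. Since $A^*\omega=x^\perp$,

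$$\tilde x^0=x/\rho+\xi+(I-P)\mathbb E\zeta,\qquad\xi:=(I-P)(\zeta-\mathbb E\zeta+A^*\eta).$$

Thus $\zeta$ is the noise caused by the mask, and $A^*\eta$ is the noise caused by the detector.

The derivatives of $m$ of orders $1$ to $4$ are bounded. Multiplying both arguments of $m$ by a phase multiplies $m$ by that phase. Hence $m$ is odd, its first derivatives are even, and

$$\mathbb E\,\partial_\omega m(U,\Omega)=0,\qquad\mathbb E\,\bar\partial_\omega m(U,\Omega)=0.\tag{12}$$

The first equality follows from (10), and the second from the phase symmetry. By (11), the derivatives in $w$ alone satisfy

$$|\nabla_wm(w,\omega)|+|\nabla_w^2m(w,\omega)|\le C(\delta+|\omega|).\tag{13}$$

By oddness and Lemma 3, $\mathbb Eb=0$ and $b$ is $C$-regular. So Lemma 2 applies to $\zeta$. Given $\varepsilon$, the $\eta_k$ are independent, centered and bounded, so Hoeffding's lemma applies to $A^*\eta$. Conditioning on $\varepsilon$ and combining the two bounds proves (ii).

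**Step 4: the bias.** We have $\mathbb E\zeta_j=\mathbb ED_jb_j$ and $|\partial_j^2b_j|\le Cn^{-1/2}$. By (2),

$$\mathbb E\zeta_j=\mathbb E\,\frac1n\sum_k\Big[v_j\,\partial_wm+x_j^\perp\partial_\omega m+\chi_k(-2j)\big(\bar v_j\,\bar\partial_wm+\overline{x_j^\perp}\,\bar\partial_\omega m\big)\Big]+O(n^{-1/2}),$$

where the derivatives are evaluated at $(w_k,\omega_k)$.

The first term is a multiple of $v$, which $I-P$ annihilates. The second is $x^\perp$ times a scalar, and this scalar is $O(n^{-1/2})$ by (12) and Lemma 3. The third has norm $O(1)$ by Parseval's identity. Therefore $\|(I-P)\mathbb E\zeta\|\le C$. Together with Step 2, this proves (i).

**Step 5: the mask noise is small.** Let $u$ be a unit vector and $a=Au$. We claim that

$$\operatorname{Re}\langle u,\zeta-\mathbb E\zeta\rangle\prec\delta.\tag{14}$$

The first term in (7) is the norm of the discrete gradient of $\operatorname{Re}\sum_k\bar a_km(w_k,\omega_k)$, with $a$ held fixed. We bound its ordinary derivatives.

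- The first derivatives through $w$ form a vector of norm at most $C(\sum_k|a_k|^2(\delta+|\omega_k|)^2)^{1/2}\prec\delta$, by (13) and Parseval's identity.
- The $j$-th derivative through $\omega$ is bounded by $|x_j^\perp|$ times the moduli of one entry each of $F(\bar a\circ\partial_\omega m)$ and $F(\bar a\circ\bar\partial_\omega m)$. By (12) and Lemma 4(i), these derivatives form a vector of norm $\prec\|x^\perp\|n^{-1/2}=\tau$.
- On $[-1,1]^G$ we have $\|\omega\|\le\tau\sqrt n$. By (13), the second derivative in $\varepsilon_j$ is at most
$$\frac Cn\sum_k|a_k|\big(\delta+|\omega_k|+|x_j^\perp|\big)\le Cn^{-1/2}\big(\delta+|x_j^\perp|\big).$$
These bounds form a vector of norm at most $C\delta$.

By (2), the first term in (7) is $\prec\delta$ for every unit $u$. Taking $u$ to be a coordinate vector, or $\mathrm i$ times one, gives $|\nabla b_j|\prec\delta$. Since $\mathbb Eb=0$, Lemma 1 gives $b_j\prec\delta$. As $\varepsilon^j$ has the same law as $\varepsilon$, the second term in (7) is also $\prec\delta$. Another application of Lemma 1 proves (14).

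**Step 6: the detector noise.** Suppose in addition that $Pu=0$. Write $\mathbb E(|\eta_k|^2\mid\varepsilon)=h_1(z_k,w_k)$ and $\mathbb E(\eta_k^2\mid\varepsilon)=h_2(z_k,w_k)$. Both functions are even and have bounded $C^3$ norm. The conditional variance of $\operatorname{Re}\langle a,\eta\rangle$ is

$$V=\frac12\sum_k|a_k|^2h_1(z_k,w_k)+\frac12\operatorname{Re}\sum_k\bar a_k^2\,h_2(z_k,w_k).$$

Replacing $z_k$ by $\rho w_k$ changes $V$ by at most $C\sum_k|a_k|^2|\omega_k|\prec\delta$. Put $\sigma^2=\mathbb Eh_1(\rho U,U)$. By (10), $\sigma^2\le1/\mathcal J_M+C\delta$. Phase symmetry gives $\mathbb Eh_2(\rho U,U)=0$. Since $u\perp v$, Lemma 4(ii) yields

$$V-\sigma^2/2\prec\delta.$$

Outside a set of masks of probability $Cne^{-\log^3n}$, this bound, (14) and the bounds $a_k\prec n^{-1/2}$ all hold with a factor $\log^Cn$. For such masks and $0\le t\le\log n$, expansion of the cumulant generating functions of the bounded $\eta_k$ gives

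$$\log\mathbb E\big(e^{t\operatorname{Re}\langle u,\xi\rangle}\mid\varepsilon\big)=t\operatorname{Re}\langle u,\zeta-\mathbb E\zeta\rangle+\frac{t^2V}2+O(t^3\|a\|_\infty)=\frac{\sigma^2t^2}4+O(\delta\log^Cn).$$

By (ii) and Cauchy–Schwarz, the exceptional masks contribute at most $(Cne^{-\log^3n})^{1/2}e^{C\log^2n}\le1/n$ to the expectation. This proves (iii). ∎

### 5.4. Proof of Theorem 2

For our parameters and $x\in\mathcal X_n$, we have $\rho\to1$, $\delta\log^Cn\to0$ and $(K\log n)^C=n^{o(1)}$. So Theorem 1 applies for large $n$. Step 5 of the algorithm commutes with phases, and we take $\theta=0$. Put $X=W\xi$, and let $S$ index $s$ largest entries of $Wx$.

**Noise bounds.** Put $\sigma_i^2=1/\mathcal J_M+i/(4M)$ for $i=1,2,3$. For large $n$, $\sigma\le\sigma_1$. With probability tending to one, $\sigma_3^2\le\hat\sigma^2\le1/\mathcal J_M+2/M$.

The rows of $W$ have norm at most one, and $P\xi=0$. Apply Theorem 1(iii) and Chernoff's bound in finitely many directions of the complex plane. This gives

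$$\mathbb P(|X_l|>t)\le Ce^{-t^2/\sigma_2^2},\qquad0\le t\le\log^{3/4}n.$$

Hence $\|X\|_\infty\le\log^{3/4}n$ with probability tending to one, and

$$\mathbb E\big[e^{|X_l|^2/\sigma_3^2};\,|X_l|\le\log^{3/4}n\big]\le C.$$

Theorem 1(ii) also gives $\mathbb E|X_l|^2\le C$. By Markov's inequality, with probability tending to one,

$$\sum_le^{|X_l|^2/\hat\sigma^2}\le L\log n,\qquad\|X_S\|^2\le s\sqrt{\log n}.$$

The first inequality implies $|X|_{(i)}\le\lambda_i$ for all $i$.

**The proximal map.** We use the standard subgradient bound for proximal denoising [23]. Let $\operatorname{prox}$ be the proximal map of the penalty in (6), so that $\hat\alpha=\operatorname{prox}(W\tilde x)$. Put $\alpha^0=(Wx)_S/\rho$.

Define a vector $g$ as follows. On $S$, it has the phases of $\alpha^0$ (arbitrary at zeros) and the moduli $\lambda_1,\dots,\lambda_s$, ordered like $|\alpha^0|$. Off $S$, it equals $X$, with the $i$-th largest entry clipped to modulus at most $\lambda_{s+i}$.

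Then $|g|_{(i)}\le\lambda_i$ and $\operatorname{Re}\langle g,\alpha^0\rangle=\sum_i\lambda_i|\alpha^0|_{(i)}$. So $g$ is a subgradient of the penalty at $\alpha^0$, and $\operatorname{prox}(\alpha^0+g)=\alpha^0$. Nonexpansiveness gives

$$\|\hat\alpha-\alpha^0\|\le\|X-g\|+\|r\|+\sqrt n\,e_s(x)/\rho.$$

On $S$ we have $\|g_S\|^2\le\hat\sigma^2s\log(eL\log n/s)$. Off $S$,

$$\|(X-g)_{S^c}\|^2\le\sum_{i\le L-s}(\lambda_i-\lambda_{s+i})^2\le\hat\sigma^2\sum_{i\ge1}\log^2(1+s/i)\le4\hat\sigma^2s.$$

Now $\log(L/s)\ge\gamma\log n$, $\|r\|^2=o(s)$ and $\hat\sigma^2\to1/\mathcal J$. It follows that

$$n^{-1/2}\|\rho W^*\hat\alpha-x\|\le E:=E_1+2e_s(x),\qquad E_1^2=\Big(\frac1{\mathcal J}+o(1)\Big)\frac{s\log(L/s)}n.$$

It remains to normalize. In a Hilbert space, the Dunkl–Williams inequality states that

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|+\|b\|}.$$

For $E<1$ it gives $\operatorname{err}(\hat x,x)\le2E/(2-E)\le E+E^2$, and the last bound is trivial for $E\ge1$. Since $E_1\to0$ and $e_s\le1$, we have $E+E^2\le(1+o(1))E_1+7e_s(x)$. ∎

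### 5.5. Proof of Theorem 3

We use the classical prior with one spike per group, together with a Rényi divergence form of the strong converse.

**The prior.** Fix $\beta\in(0,1)$. Choose a Haar level whose supports contain between $\log^2n$ and $2^d\log^2n$ pixels, and keep one unit wavelet for each support. Form $s-1$ disjoint groups of $N_0$ such wavelets, with $N_0$ maximal. Then $\log N_0=(1+o(1))\log(n/s)$.

Draw $\phi_i$ uniformly from group $i$, independently for each $i$, and put

$$x=c_0\mathbf 1+\Delta\sum_{i<s}\phi_i,\qquad\Delta^2=\frac{(1-\beta)\log N_0}{\mathcal J},\qquad c_0=\sqrt{1-(s-1)\Delta^2/n}.$$

Then $\|x\|^2=n$, $\|x\|_\infty\le1+o(1)$ and $\tau^2\le Cn^{-\gamma}\log n$. Hence $x\in\mathcal X_{n,s}$ for large $n$.

**The information in one spike.** Fix a group and condition on the choices in the other groups. Write $x=x^0+\Delta\phi$, where $\phi\perp x^0$, and put $w=Ax^0$ and $a=A\phi$. For $\theta\in(0,1)$ and $p\in(1,2]$, define

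$$r_k=|w_k|+\theta\Delta n^{-1/2},\qquad r_k'=|w_k+\Delta a_k|,\qquad D=\sum_kR_p\big(Q_{r_k'^2}\,\|\,Q_{r_k^2}\big).$$

Given $\varepsilon$, this is the divergence of the law of $y$ from $\mathbb Q=\bigotimes_kQ_{r_k^2}$, and $\mathbb Q$ does not depend on $\phi$. We claim that, for $\theta$ and $p-1$ small enough, uniformly in $x^0$ and $\phi$,

$$\mathbb P\big(D>(1+\beta)\mathcal J\Delta^2\big)\to0.\tag{15}$$

Fix $b>2$, and first consider the indices with $1/b\le|w_k|\le b$. With probability tending to one, $\|a\|_\infty\le n^{-1/2}\log n$. On that event,

$$r_k'^2-r_k^2=2\Delta\big[\operatorname{Re}(\bar w_ka_k)-\theta|w_k|n^{-1/2}+o(n^{-1/2})\big].$$

By (4) and the continuity of $I$, there is a smooth, radial, compactly supported $h\ge0$ with $\mathbb E|Z|^2h(Z)\le\mathcal J+\theta$ that strictly exceeds $I(|w|^2)$ on this annulus. We have $2(\operatorname{Re}\bar wa)^2=|w|^2|a|^2+\operatorname{Re}(\bar w^2a^2)$ and $\|x^0\|^2/n\to1$. Lemmas 2–4 therefore give, in probability,

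$$\sum_kh(w_k)(\operatorname{Re}\bar w_ka_k)^2\le\frac{\mathcal J+\theta}2+o(1),\qquad\frac1n\sum_kh(w_k)|w_k|^2\le\mathcal J+\theta+o(1).$$

By Assumption 2 and Minkowski's inequality, these indices contribute at most

$$\big(p(1+\sqrt2\,\theta)^2(\mathcal J+\theta)+o(1)\big)\Delta^2$$

to $D$. Fix $\theta$ and $p$, independently of $b$, so that this is eventually below $(1+\beta/2)\mathcal J\Delta^2$.

For the remaining indices, use

$$R_p\le R_2\le C(r_k'-r_k)^2(r_k'+r_k)^2(1+r_k^{-2}).$$

Here $r_k'-r_k\prec\Delta n^{-1/2}$ and $r_k'/r_k\le1+\sqrt n|a_k|/\theta$, so each term is $\prec\Delta^2/n$. By Cauchy–Schwarz, their expected total is at most

$$C_\theta\Delta^2\Big(\frac1n\sum_k\mathbb P\big(|w_k|\notin[1/b,b]\big)\Big)^{1/2}.$$

Lemma 3, applied to a smooth cutoff, shows that the upper limit of this average is at most $\mathbb P(|Z|\notin[2/b,b/2])$. Markov's inequality and the limit $b\to\infty$ prove (15).

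**No short list contains the spike.** Consider any rule that selects at most $1+\beta^{-2}$ wavelets of the group from $(\varepsilon,y)$. Let $E_\phi$ be the event that it selects $\phi$. Given $\varepsilon$, Hölder's inequality bounds the probability of $E_\phi$ when $\phi$ is true by $(e^D\,\mathbb Q(E_\phi))^{1-1/p}$. Also, $\sum_\phi\mathbb Q(E_\phi)\le1+\beta^{-2}$.

Average over $\phi$, using (15) and Jensen's inequality. The list contains the true wavelet with probability at most

$$o(1)+\big((1+\beta^{-2})N_0^{-\beta^2}\big)^{1-1/p}=o(1).$$

**The error.** Let $\hat x$ be any estimator, and let $W$ be the Haar transform. Then

$$n\operatorname{err}(\hat x,x)^2\ge\sum_l\big(|(W\hat x)_l|-|(Wx)_l|\big)^2.$$

In each group, list the wavelets with $|(W\hat x)_l|\ge\beta\Delta$. The group contributes at least $(1-\beta)^2\Delta^2$ to the sum, unless this list contains the true wavelet and has at most $1+\beta^{-2}$ members. We have just shown that this exception has probability $o(1)$, uniformly over groups and estimators.

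By Markov's inequality, with probability tending to one, at most a fraction $\beta$ of the groups are exceptional. On that event,

$$n\operatorname{err}(\hat x,x)^2\ge(1-\beta)^3(s-1)\Delta^2=\big((1-\beta)^4+o(1)\big)\frac{s\log(n/s)}{\mathcal J}.$$

Choose $\beta$ with $(1-\beta)^4/\mathcal J>1/J$. Since the supremum over $\mathcal X_{n,s}$ is at least the average over the prior, the theorem follows. ∎
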